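# Hebbian learning with dreaming is optimal below a sharp memory threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network that infers $K$ archetypes of $N$ bits from unlabelled examples of quality $r$ needs, at extensive load, about $r^{-4}$ examples per archetype, although $r^{-2}$ contain enough information. We ask whether a better plasticity rule or a better sleeping mechanism could close this gap. We compare the network with all learners that keep $S$ bits between consecutive examples, with no limit on computation, in the regime of faint examples $\log N\ll r^2N=N^{o(1)}$.

When any fixed fraction of the inputs is unrelated to the archetypes, we find a sharp threshold at $S=KN^{2+o(1)}$, the size of the smallest sufficient dataset. Below it, every learner needs $Kr^{-2}N^{-o(1)}$ examples per archetype, and Hebb's rule followed by dreaming attains this bound with $N^2$ synapses. Above it, off-line replay of stored examples succeeds with $O(r^{-2})$. Without unrelated inputs, the dreaming network at extensive load is still optimal among all learners of its own memory size. The proofs use no replica ansatz and no hardness conjecture.

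## 1 Introduction

How many examples does a machine need to form a concept, and how many of them can sleep replace? Aquaro, Alemanno, Kanter, Durante, Agliari and Barra [1] approached this question with their Learning and Dreaming (LaD) model. It is a Hopfield network trained on noisy examples of hidden archetypes and reorganized off-line by the dreaming kernel of [2]. Their replica-symmetric analysis predicts savings of up to 90% of the dataset.

In that work the examples are labelled. Of order $r^{-2}$ examples per archetype are then necessary and sufficient for accurate recall, so only the prefactor is at stake. Without labels much more is at stake: at extensive load, Hebbian networks need of order $r^{-4}$ examples [3, 4]. The analysis of a single network cannot tell whether this loss is a defect of Hebb's rule or a limit on learning itself.

Two kinds of off-line activity might repair it. *Dreaming* reworks what is already in the synapses, as in unlearning [5] and in [1, 2]. *Replay* revisits individual episodes kept in a separate store, as in the theory of complementary learning systems [6]. What separates them is the amount of memory carried through the waking phase. We therefore fix that amount and optimize over everything else.

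For faint examples we prove that no form of dreaming improves the Hebbian exponent. If the stream contains some unrelated inputs, an episodic store does not help either until it can hold, up to a factor $N^{o(1)}$, an entire sufficient dataset. At that point the number of examples needed drops by a factor $KN^{-o(1)}$.

The closest earlier results are memory–sample lower bounds in learning theory. Raz [7] found a threshold at quadratic memory for parities. Dudeja and Hsu [8], and Garg, Hastings, Pabbaraju and Sharan [9], bound the product of memory and sample size for planted problems, including Gaussian mixtures and rare planted components. Their bounds are tight at small memory in several cases. Brown, Bun and Smith [10] give memory lower bounds for supervised prediction. The recent paper [11] studies whether subquadratic memory suffices for Gaussian mixtures and non-Gaussian component analysis. A Hopfield network already has quadratic memory, so our question concerns the range from $N^2$ to $KN^2$ bits, where the whole covariance matrix can be stored. To our knowledge, the sample complexity had not been determined in this range.

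Section 2 gives the definitions (Sec. 2.1), the lower bounds (Sec. 2.2), and the matching learners with the resulting phase diagram (Sec. 2.3). Section 3 discusses consequences and limitations. Appendix A collects tools, and Appendices B, C and D prove the three theorems.

## 2 Learning and dreaming with bounded memory

We first describe the data, the class of learners and the recall task. We then bound the information about the archetypes that a learner can retain, and finally exhibit learners that meet the bounds.

### 2.1 Bounded-memory learners: definitions and generalities

The archetypes $\xi^1,\dots,\xi^K$ are independent and uniform in $\{-1,1\}^N$. They form the rows of a matrix $\Xi$.

**Definition 1.** Given $\Xi$, the *stream* consists of independent inputs $\eta_1,\dots,\eta_n\in\{-1,1\}^N$.

- With probability $1-f$, an input is an example $(\xi_i^\mu\chi_i)_{i\le N}$ of a uniformly chosen archetype. The $\chi_i$ are fresh independent signs of mean $r$.
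- With probability $f$, it is *novel*, that is, uniform in $\{-1,1\}^N$.

No labels are supplied. We write $M=(1-f)n/K$ for the mean number of examples per archetype.

A novel input has the law of an example of an archetype that never occurs again. For $f=0$, the examples are those of [1], presented at random and without labels.

**Definition 2.** An *$S$-bit learner* has states $V_0,\dots,V_n$ in a set of at most $2^S$ elements. The state $V_0$ is fixed, and $V_j$ is an arbitrary randomized function of $(j,V_{j-1},\eta_j)$.

**Remark 1.** Only the memory carried from one input to the next is counted. The definition covers every on-line rule for finite-precision weights, in any architecture. It also covers any amount of unlearning, consolidation or training on self-generated data between inputs.

**Definition 3.** Fix $\delta\in(0,1/2)$. After training, the learner receives a *cue*: a uniformly chosen archetype with each bit flipped independently with probability $\delta$. From the cue and $V_n$ it outputs a configuration. Its *error* $\mathcal E$ is the expected fraction of bits in which the output differs from that archetype. The learner *generalizes* if $\mathcal E\le\delta/2$. We denote by $M_c(S)$ the least $M$ for which some $S$-bit learner generalizes.

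Returning the cue gives $\mathcal E=\delta$. Thus $\mathcal E\ge\delta-o(1)$ means that training was useless.

**Definition 4.** The *unsupervised LaD network* accumulates the Hebbian sums $\sum_j\eta_j\eta_j^T$. After a sleeping time $t$, its couplings are
$$J=\frac{(1+t)\widehat W}{1+t\widehat W},\qquad \widehat W=\frac1{MNr^2}\sum_{j=1}^n(\eta_j\eta_j^T-I)+\frac KN I .$$
It recalls by iterating $\sigma\mapsto\operatorname{sign}\big((J-\operatorname{diag}J)\sigma\big)$ from the cue.

The mean of $\widehat W$ given $\Xi$ is $W=\Xi^T\Xi/N$. With $W$ in place of $\widehat W$, the matrix $J$ is the dreaming kernel of [1, 2]. For polynomial $n$, the network is a learner with $O(N^2\log N)$ bits.

Throughout, $N\to\infty$, the parameters $f$ and $\delta$ are fixed, and
$$\frac{r^2N}{\log N}\to\infty,\qquad r^2N=N^{o(1)},\qquad N^{c}\le K\le N^{1/c}\tag{1}$$
for some fixed $c>0$.

**Remark 2.** An example carries about $r^2N/2$ nats on its archetype. Under (1), an observer who knows the archetypes can classify the examples reliably. However, the overlap of two examples does not reveal whether they share an archetype.

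### 2.2 Bounded-memory learners: what no sleeping mechanism can achieve

**Theorem 1.** Let $0<f<1$ and $\varepsilon>0$. If $S\le KN^{2-\varepsilon}$ and $M\le KN^{1-\varepsilon}$, then every $S$-bit learner satisfies, for every $\mu$,
$$I(\xi^\mu;V_n)\le N^{o(1)}\Big(1+\frac{S}{KN}+\frac MK\Big).\tag{2}$$
In particular, $\mathcal E\ge\delta-o(1)$.

*Proof.* See Appendix B. The stream splits into a part that carries the low-order moments and a part that carries none. The first part holds little information and is given to the learner for free. On the second, the learner behaves as it would on pure noise for as long as it knows little. A transport inequality then shows that it knows even less, which allows an induction on the length of the stream. ∎

**Remark 3.** The last two terms in (2) correspond to two simple strategies. A buffer of $S/N$ inputs holds about $S/(KN)$ examples of each archetype, each worth $N^{o(1)}$ nats. Hebbian statistics collect about $Mr^4N^2/K=N^{o(1)}M/K$ nats per archetype. No way of combining or refining these strategies does substantially better than adding their yields.

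The next result needs no novel inputs.

**Theorem 2.** Let $f=0$ and $K=\lfloor\alpha N\rfloor$, with $\alpha,\varepsilon>0$ fixed. If $M(S+N^2)\le N^{4-\varepsilon}$, then every $S$-bit learner has $\mathcal E\ge\delta-o(1)$.

*Proof.* See Appendix C. ∎

### 2.3 Bounded-memory learners: dataset savings and phase diagram

The matching upper bounds use standard tools. Part (i) recovers, for the dreaming kernel, the scaling found in [3, 4].

**Theorem 3.** Let $0\le f<1$ and $K\le\alpha N$ with $\alpha<1$ fixed. Let $\delta$ be small enough in terms of $\alpha$. There are constants $t$ and $C$ such that, for large $N$:

1. the unsupervised LaD network generalizes if $M\ge CK/(Nr^4)$;
2. a learner that stores the stream, and consolidates it off-line into $KN$ bits before seeing the cue, generalizes if $M\ge Cr^{-2}$.

*Proof.* See Appendix D. ∎

**Corollary 1.** In the setting of Theorem 3, with $f>0$, any fixed $\varepsilon>0$ and $C$ large enough:

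| Memory | Minimal dataset $M_c(S)$ | Attained by |
|---|---|---|
| $CN^2\log N\le S\le KN^{2-\varepsilon}$ | $Kr^{-2}N^{-o(1)}$ | Hebb's rule and dreaming |
| $S\ge CKNr^{-2}=KN^{2-o(1)}$ | $\Theta(r^{-2})$ | storage and replay |

For $K=\lfloor\alpha N\rfloor$, the minimal dataset thus falls from $r^{-4+o(1)}$ to $\Theta(r^{-2})$ at $S=N^{3+o(1)}$. At this load and $f=0$, the second row still holds, and $M_c(S)=r^{-4+o(1)}$ for $CN^2\log N\le S\le N^{2+o(1)}$.

*Proof.* Combine Theorems 1–3, using $r^{-2}=N^{1-o(1)}$. For the lower bound in the second row, even labelled data carry only $O(MNr^2)$ nats on one archetype. By Lemma 1 below, generalization requires $\Omega(N)$. ∎

## 3 Conclusions

- **On the model.** For faint examples, the $r^{-4}$ law is the price of not remembering individual examples. A local rule followed by dreaming reaches the best exponent available to any learner of the same size.
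- **On sleep.** Dreaming and replay are not interchangeable. Replay yields a polynomial saving even though the memory left after consolidation fits in the synaptic matrix. The large store is needed only temporarily.
- **On the method.** Adding up the information gained in successive stretches of the stream gives a trade-off, as in Theorem 2. The sharp threshold comes from also using the fact that the learner must overwrite what it stored earlier.
- **On what remains open.** The bounds are sharp only up to factors $N^{o(1)}$, and only in the regime (1). For $f=0$ we have not determined $M_c(S)$ between $N^{2+o(1)}$ and $N^{3-o(1)}$ bits. The consolidation in Theorem 3(ii) is an exhaustive search, and we make no claim about its efficient implementation.

## Appendix A. Gaussian examples, thin sets and blind observers

A sequence is *negligible* if it is $O(N^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $X\prec Y$ if, for each $\varepsilon'>0$, $X\le N^{\varepsilon'}Y$ w.o.p.

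Our estimates hold for arbitrary sequences of learners and times, hence uniformly in these choices. We use polynomial union bounds without comment.

We use standard concentration and random-matrix norm bounds [18], and three further facts.

- **(T)** [15] If $q$ is a probability density with respect to a standard Gaussian measure $\gamma$, some map $x\mapsto x'$ pushes $q\gamma$ to $\gamma$ with $\int|x-x'|^2q\,d\gamma\le2\int q\log q\,d\gamma$.
- **(G)** [16] If $U_j\ge0$ are adapted to $(\mathcal F_j)$ and $\mathbb E[\sum_{j\ge i}U_j\mid\mathcal F_i]\le\mathbb E[Y\mid\mathcal F_i]$ for all $i$, then $\|\sum_jU_j\|_m\le m\|Y\|_m$ for $m\ge1$.
- **(S)** [17] On a finite metric space, suppose $\pi(A)\le\pi'(A^R)+\omega$ for every set $A$, where $A^R$ is its closed $R$-neighbourhood. Then $\pi$ and $\pi'$ can be coupled within distance $R$, except with probability $\omega$.

Let $h$ be the binary entropy in nats.

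**Lemma 1.** For any law of $\Xi$,
$$h(\mathcal E)\ge h(\delta)-\log2+\frac1{KN}\sum_\mu H(\xi^\mu\mid V_n).$$

*Proof.* The cue noise is independent of $(\Xi,V_n)$, so
$$H(\xi^\mu\mid\text{cue},V_n)=H(\xi^\mu\mid V_n)+Nh(\delta)-H(\text{cue}\mid V_n).$$
The last entropy is at most $N\log2$. By Fano's inequality for each bit and concavity, the left side averaged over $\mu$ is at most $Nh(\mathcal E)$. ∎

Let $G\sim\gamma$ be standard Gaussian in $\mathbb R^N$. Choose $\bar r=\Theta(r)$ so that $\operatorname{sign}(\bar r\xi+G)$ is an example of quality $r$. Put
$$\theta=\bar r\xi,\qquad a=|\theta|^2=N^{o(1)},\qquad\ell(y)=e^{y-a/2}.$$
The *Gaussian example* $\theta+G$ has density $\ell(\theta\cdot x)$. All densities on $\mathbb R^N$, and norms $\|F\|$ of functions, refer to $\gamma$ and $L^2(\gamma)$. We may assume $a\ge1$.

Let $L\to\infty$ so slowly that $\Lambda:=2(L+1)(2L\sqrt a)^L=N^{o(1)}$.

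**Lemma 2.** There is a smooth real function $b$ such that $|b^{(i)}|\le\Lambda$ for all $i\ge0$, and $\mathbb E\,b^{(i)}(y)=1$ for $0\le i\le L$ when $y\sim\mathcal N(0,a)$.

*Proof.* Let $\omega_m=m/(L\sqrt a)$ for $0\le m\le L$. Let $c_m$ be the Lagrange basis polynomials for the nodes $\mathrm i\omega_m$, evaluated at $1$. Then $|c_m|\le(2L\sqrt a)^L$, and $\sum_mc_m(\mathrm i\omega_m)^i=1$ for $i\le L$. Take
$$b(y)=\operatorname{Re}\sum_mc_m\exp(\mathrm i\omega_my+a\omega_m^2/2).\qquad∎$$

Set $g_i=\ell-b^{(i)}$, and let $\mathbb U$ be the uniform law on $\{-1,1\}^N$. A family of sets is *thin* if, for every $\kappa>0$ and large $N$, all its members satisfy $\mathbb U(A)\le\exp(-N^{1-\kappa})$. The next lemma is a version of the correlation bound for moment-matching distributions in [12].

**Lemma 3.** For each fixed $i$ there is a negligible $\epsilon_N$ such that the sets
$$\Big\{\xi:\Big|\int F(x)g_i(\theta\cdot x)\,d\gamma\Big|>\epsilon_N\|F\|\Big\},\qquad F\in L^2(\gamma),$$
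are thin.

*Proof.* Put $d_0=N^{1-2/\sqrt L}/(16a^2)=N^{1-o(1)}$. Let $\xi,\xi'$ be independent and uniform on a set $A$ with $\mathbb U(A)\ge e^{-d_0}$. The Hermite expansion gives
$$\big\|\mathbb E_\xi\,g_i(\theta\cdot x)\big\|^2=\sum_{l\ge0}\big(\mathbb E\,g_i^{(l)}(y)\big)^2\,\frac{\mathbb E(\theta\cdot\theta')^l}{l!}.$$
The coefficients $\mathbb E\,g_i^{(l)}(y)$ vanish for $l\le L-i$ and never exceed $2\Lambda$ in modulus.

By Hoeffding's inequality, $|\xi\cdot\xi'|\le4\sqrt{Nd_0}$ except with probability $2e^{-6d_0}$. On that event $|\theta\cdot\theta'|\le N^{-1/\sqrt L}$. Hence the sum is at most
$$\epsilon_N^2:=4\Lambda^2\big(eN^{-(L-i)/\sqrt L}+2e^{a-6d_0}\big),$$
which is negligible. By Cauchy–Schwarz, $\int Fg_i\,d\gamma$ cannot exceed $\epsilon_N\|F\|$ throughout $A$. Applying this to $\pm F$ bounds the measure in question by $2e^{-d_0}$. ∎

A random variable $O$ is *blind to $\xi$* if $\mathbb P(\xi\in A_O)$ is negligible for every thin family $(A_o)$. Blindness survives taking functions and adjoining independent randomness. By Lemma 3, if a blind variable determines a function $F$ of polynomial norm, then $\int F(x)g_i(\theta\cdot x)\,d\gamma$ is w.o.p. negligible. If $F$ is polynomially bounded, this integral is also negligible in $L^1$.

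A prior $\pi$ is *diffuse* if $\pi\le\exp(N^{1-\kappa})\,\mathbb U$ for some fixed $\kappa>0$. Suppose that, given $\xi\sim\pi$, the variable $O$ has density $\mathcal R$ with respect to a probability measure that does not depend on $\xi$. A change of measure gives
$$\mathbb P(\xi\in A_O,\ \mathcal R\le e^u)\le e^u\sup_o\pi(A_o).\tag{3}$$
So under a diffuse prior, $O$ is blind whenever $\log\mathcal R\le N^{1-\kappa'}$ w.o.p. for some $\kappa'>0$.

## Appendix B. The sharp memory threshold

### B.1 The camouflaged stream

Let $p\Lambda\le1/2$. Under $\mathbb P_\xi$, let $(z_j,x_j)$ be independent pairs in which

- $z_j=1$ with density $p\,\ell(\theta\cdot x)$;
- $z_j=0$ with density $1-p\,b(\theta\cdot x)$.

Thus $x_j$ has density $1+pg_0(\theta\cdot x)$, whose first $L$ moments are Gaussian. Under $\mathbb Q$, the $x_j$ are independent with law $\gamma$. An $S$-bit learner reads $\operatorname{sign}(x_j)$, and we set
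$$\mathcal I=\log\frac{\mathbb P_\xi(V_n)}{\mathbb Q(V_n)},\qquad\Delta=1+\frac{pS}N.$$

**Proposition 1.** Suppose $\Delta\le N^{1-\varepsilon}$ and $n$ is at most a fixed power of $N$. For all fixed $\varepsilon',C>0$, the sets
$$\{\xi:\mathbb P_\xi(\mathcal I>N^{\varepsilon'}\Delta)>N^{-C}\},$$
indexed by the learners, are thin.

*Proof.* For $n=1$, the claim follows from Markov's inequality and
$$\mathbb E_\xi e^{\mathcal I}\le\int(1+pg_0)^2d\gamma\le5e^a.$$
Assume it for lengths up to $n_0$. We prove it for $n\le Tn_0$, where $T=\lfloor N^{\varepsilon/2}\rfloor$. A bounded number of such steps reaches any polynomial length.

It suffices to prove $\mathcal I\prec\Delta$ under every diffuse prior. Indeed, if the sets were not thin, their uniform laws would give diffuse priors violating this along a subsequence. Fix therefore $\pi\le e^d\,\mathbb U$ with $d=N^{1-\kappa}$, and let $\mathbb P$ be the joint law. Under $\mathbb Q$, take $\xi\sim\pi$ independent of the stream.

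**Step 1: records are blind.** A *record* consists of a bounded number of states $V_j$ and inputs $x_j$, taken at deterministic times.

Enlarge a given record by the states at all multiples of $n_0$, and by $V_{j-1},V_j$ for each recorded $x_j$. By the Markov property, its density under $\mathbb P_\xi$ with respect to $\mathbb Q$ is a product of at most $2T$ factors, ordered in time. Call a factor *large* if it exceeds $\exp(N^{\varepsilon/4}\Delta)$.

A recorded input contributes $1+pg_0(\theta\cdot x_j)$. This has mean at most $5e^a$, so w.o.p. it is not large.

Every other factor has the form $\mathbb P_\xi(V_j\mid V_i)/\mathbb Q(V_j\mid V_i)$ with $j-i\le n_0$. Fix $C$. By the induction hypothesis, this factor is large with conditional probability at most $N^{-C}$, unless $\xi$ lies in a thin set determined by $V_i$. If no earlier factor is large, the product of the earlier factors is at most $\exp(2N^{1-\varepsilon/4})$. By (3), the probability that this factor is the first large one is then at most $N^{-C}$ plus a negligible term.

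Since $C$ is arbitrary, w.o.p. no factor is large. By (3), every record is blind to $\xi$.

**Step 2: the stream can be replaced by noise.** Let $\mathcal J$ be a bounded set of times. Let $\Psi$ be a polynomial of bounded degree in $\xi$ whose coefficients are polynomially bounded functions of a record. We claim that
$$\mathbb E_{\mathbb P}\Big[\Psi\prod_{j\in\mathcal J}z_j\Big]=\mathbb E_{\mathbb Q}\Big[\Psi\prod_{j\in\mathcal J}p\,b(\theta\cdot x_j)\Big]+\text{negligible}.\tag{4}$$

It is enough to treat $\Psi=\chi(\xi)\psi(\text{record})$ with $|\chi|,|\psi|\le1$. On the left, $x_j$ is integrated against $p\ell$ if $j\in\mathcal J$, and against $1+pg_0$ otherwise. On the right, the weights are $pb$ and $1$. In both cases the difference is $pg_0$.

Exchange the weights one at a time, from $j=n$ down to $j=1$. The change at time $j$ is
$$p\,\mathbb E\Big[\chi(\xi)\prod_{i\in\mathcal J,\,i<j}z_i\prod_{i\in\mathcal J,\,i>j}p\,b(\theta\cdot x_i)\int F(x)g_0(\theta\cdot x)\,d\gamma\Big].$$
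Here the past has law $\mathbb P$, and the later $x_i$ with $i\in\mathcal J$ are independent Gaussians. The function $F(x)$ is the $\mathbb Q$-expectation of $\psi$ given those $x_i$, the recorded past, $V_{j-1}$, and $x_j=x$.

Thus $|F|\le1$, and $F$ is determined by a record and independent randomness. By Step 1 and Lemma 3 the change is negligible. Summing over $j$ proves (4).

**Step 3: a bound on the likelihood ratio.** Let $B_j(v,s)=\mathbb Q(V_n=s\mid V_j=v)$. When $B_{j-1}(v,s)>0$, let $q$ be the density of $x_j$ under $\mathbb Q(\cdot\mid V_{j-1}=v,V_n=s)$. Conditioning on these two states is borrowed from the information cost of [13].

Apply (T) to $q$, and put
$$D=x-x',\qquad\tau=\theta\cdot D,\qquad y=\theta\cdot x'.$$
We write $\langle\cdot\rangle_j$ for the average over $x\sim q\gamma$, and $D_j,\tau_j$ for the values at $x=x_j$. Unless stated otherwise, $(v,s)=(V_{j-1},V_n)$.

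The density $q$ depends only on $\operatorname{sign}(x)$. So $|x|$, like $|x'|$, is distributed under $q\gamma$ as the norm of a standard Gaussian vector. Hence $\langle|D|^m\rangle_j\le C_mN^{m/2}$.

Fix an even $k\ge2$ with $nN^{-k\kappa/4}\le1$, and define
$$Z_j=\big\langle1-p\,b(\theta\cdot x)+p\,\ell(\theta\cdot x)e^{-\tau^k}\big\rangle_j,\qquad X=\sum_j\big(z_j\tau_j^k+\log Z_j\big).$$
For fixed $\xi$ and $s$, the conditional mean of $B_j(V_j,s)$ given the past and $(z_j,x_j)$ is $B_{j-1}(V_{j-1},s)\,q(x_j)$. Therefore
$$B_j(V_j,s)\prod_{i\le j}\frac{e^{-z_i\tau_i^k}}{Z_i},$$
computed with this fixed $s$ and set to zero once $B$ vanishes, is a $\mathbb P_\xi$-martingale. It follows that $\mathbb E_\xi[\mathbf 1_{V_n=s}\,e^{-X}]=\mathbb Q(s)$. Multiplying by $\mathbb P_\xi(s)/\mathbb Q(s)$ and summing over $s$ gives $\mathbb E_\xi e^{\mathcal I-X}=1$. So $\mathcal I\le X+\log^2N$ w.o.p.

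To bound $Z_j$, use $\theta\cdot x=y+\tau$ and $\ell(y+\tau)=\ell(y)e^\tau$, together with
$$e^{\tau-\tau^k}\le\sum_{i<k}\frac{\tau^i}{i!}+4\tau^k,\qquad b(y+\tau)\ge\sum_{i<k}b^{(i)}(y)\frac{\tau^i}{i!}-\Lambda\tau^k.$$
The second inequality is Taylor's formula, and so is the first for $|\tau|\le1$. For $|\tau|>1$, the left side of the first is at most $1$ and its right side is at least $1$. Since $\ell\le g_0+\Lambda$, we obtain
$$Z_j-1\le p\Big(\sum_{i<k}\frac{\langle\tau^ig_i(y)\rangle_j}{i!}+4\langle\tau^kg_0(y)\rangle_j+5\Lambda\langle\tau^k\rangle_j\Big).$$

Expand the powers of $\tau$ into monomials of $\theta$. Each average containing some $g_i$ becomes a combination, with bounded coefficients, of at most $N^k$ integrals $\int F(x')g_i(\theta\cdot x')\,d\gamma(x')$. Here $F(x')$ is the conditional mean, given $x'$, of a product of coordinates of $D$. It has polynomial norm and is determined by $(V_{j-1},V_n)$.

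By Step 1 and Lemma 3, these terms are w.o.p. negligible. Consequently, under $\mathbb P$,
$$\mathcal I\prec1+X_1+X_2,\qquad X_1=\sum_jz_j\tau_j^k,\quad X_2=p\sum_j\langle\tau^k\rangle_j.\tag{5}$$

**Step 4: estimates on pure noise.** Work under $\mathbb Q$. Let $\mathcal F_i$ be generated by $\xi$, $V_n$, and the inputs and states up to time $i$. Given $\mathcal F_{j-1}$, the input $x_j$ has law $q\gamma$. In particular, both $x_j$ and its image $x_j'$ are marginally standard Gaussian.

Given $\mathcal F_i$, the remaining path has relative entropy $-\log B_i(V_i,V_n)$ with respect to $\mathbb Q(\cdot\mid V_i)$. The chain rule and (T) give
$$\mathbb E\Big[\sum_{j\ge i}|D_j|^2\,\Big|\,\mathcal F_i\Big]\le|D_i|^2-2\log B_i(V_i,V_n).$$
There are at most $2^S$ final states, so $\mathbb Q\big(B_i(V_i,V_n)\le2^{-S}e^{-u}\big)\le e^{-u}$. The maximum over $i$ of the right side therefore has $L^m$ norm at most $C_m(S+N)$. By (G),
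$$\sum_j|D_j|^2\prec S+N.\tag{6}$$

Next, couple $\xi$ with a uniform $\xi^\circ$, independently of the stream. If $\pi(A)>e^{-d}$, then $\mathbb U(A)\ge e^{-2d}$. McDiarmid's inequality gives $\mathbb U(A)(1-\mathbb U(A^R))\le e^{-R^2/N}$ for the Hamming distance. So (S) applies with $R=2\sqrt{Nd}$ and $\omega=e^{-d}$. With $\theta^\circ=\bar r\xi^\circ$, it yields $|\theta-\theta^\circ|^2\le8aN^{-\kappa/2}$ w.o.p.

Now write
$$\tau_j=\theta^\circ\cdot D_j+(\theta-\theta^\circ)\cdot x_j-(\theta-\theta^\circ)\cdot x_j'.$$
Hoeffding's inequality for the first term and Gaussian tails for the others give $|\tau_j|\prec|D_j|/\sqrt N+N^{-\kappa/4}$. Since $|D_j|^2\prec N$, the bound (6) and the choice of $k$ imply
$$\max_j\tau_j^k\prec1,\qquad\sum_j\tau_j^k\prec1+S/N.$$
All moments of $\tau_j$ are polynomially bounded. These bounds therefore also hold in each fixed $L^m$, up to factors $N^{o(1)}$.

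Since $\langle\tau^k\rangle_j=\mathbb E[\tau_j^k\mid\mathcal F_{j-1}]$, we can apply (G) with the filtration $(\mathcal F_{j-1})$ and $Y=\sum_j\tau_j^k$. This gives
$$\mathbb E_{\mathbb Q}X_2^m\le N^{o(1)}\Delta^m.\tag{7}$$
Let $\zeta_j$ be independent Bernoulli variables of mean $p\Lambda$. In the expansion of an $m$-th power, each successive index is either new or a repetition. Hence
$$\mathbb E_{\mathbb Q}\Big(\sum_j\zeta_j\tau_j^k\Big)^m\le\mathbb E_{\mathbb Q}\Big(p\Lambda\sum_j\tau_j^k+m\max_j\tau_j^k\Big)^m\le N^{o(1)}\Delta^m.\tag{8}$$

**Step 5: return to the camouflaged stream.** The power $X_2^m$ is a sum of $n^m$ polynomials admissible in (4), with $\mathcal J$ empty. So (7) also holds under $\mathbb P$.

Applying (4) to indicators shows that, w.o.p. under $\mathbb P$, $|D_j|\le N$ for all $j$. We may thus replace $D_j$ by $D_j\mathbf 1_{|D_j|\le N}$ in $X_1$. Expand the $m$-th power of the truncated sum, and apply (4) with $\mathcal J$ the set of distinct indices. Since $|b|\le\Lambda$ and $k$ is even, the result is at most the left side of (8), up to a negligible term.

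As $m$ is arbitrary, Markov's inequality gives $X_1,X_2\prec\Delta$ under $\mathbb P$. By (5), $\mathcal I\prec\Delta$. ∎

### B.2 Proof of Theorem 1

Write $\xi=\xi^\mu$. The other archetypes are independent of $\xi$, so conditioning on them can only increase $I(\xi;V_n)$. Their examples then count as internal randomness of the learner.

Each remaining input is the sign of a vector with density $1+\frac p2(\ell-1)$, where
$$\frac p2=\frac{1-f}{fK+1-f}=\Theta(1/K).$$
For large $N$ we have $p\Lambda\le1/2$, and
$$1+\tfrac p2(\ell-1)=\tfrac12\big[1+pg_0\big]+\tfrac12\big[1+p(b-1)\big].$$
Both brackets are probability densities. Let $O$ consist of $n$ independent samples from the second. Given $O$, the original learner is simulated by an $S$-bit learner on a camouflaged stream. At each step it chooses at random whether to use the current input, the corresponding entry of $O$, or an example of another archetype.

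The density $\mathcal R$ of $O$ with respect to $\gamma^{\otimes n}$ satisfies $\mathbb E\mathcal R\le(1+p^2\Lambda^2)^n$. By Jensen's inequality,
$$I(\xi;O)\le np^2\Lambda^2\le N^{o(1)}M/K.$$
By Markov's inequality and (3), $O$ is blind to $\xi$.

Since $\Delta\le N^{1-\varepsilon/2}$, Proposition 1 applies to the simulating learners, which are indexed by $O$. Blindness then gives $\mathcal I\prec\Delta$. The learner reads only $nN$ signs, so $\mathcal I\le nN\log2$ always. Hence
$$I(\xi;V_n\mid O)\le\mathbb E\,\mathcal I\le N^{o(1)}\Delta.$$
Adding the two bounds proves (2). Its right side is $o(N)$, so Lemma 1 gives $\mathcal E\ge\delta-o(1)$. ∎

## Appendix C. Streams without novel inputs

We may assume $\varepsilon<1$ and give the learner Gaussian examples. Put
$$\kappa=\varepsilon/2,\qquad u=N^{-\kappa},\qquad d=N^{1-\kappa/4},\qquad w=\lfloor Ku/(8\bar r^2)\rfloor=N^{2-\kappa-o(1)}.$$
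Choose $C$ so that $\|\Xi\|\le C\sqrt N$ with probability $1-o(1)$.

For a law $\pi$ of $K'\le K$ archetypes, let $Y^\circ=\sqrt u\,\Xi+G^\circ$ be an auxiliary observation with independent standard Gaussian noise. For $\mu\ne\nu$, set
$$\iota_{\mu\nu}(\Xi)=\mathbb E\big[\log\big(4^N\pi(\xi^\mu,\xi^\nu\mid Y^\circ)\big)\,\big|\,\Xi\big].$$
Call $\pi$ *regular* if $K'\ge K/2$, if $\|\Xi\|\le C\sqrt N$ on its support, and if $\pi(\iota_{\mu\nu}>d)<e^{-d/4}$ for every pair.

**Lemma 4.** Let $\pi$ be regular. Let $Y=(x_j)$ consist of at most $w$ Gaussian examples with independent uniform labels. If $V$ is a randomized function of $Y$ with at most $2^S$ values, then
$$I(\Xi;V)\le N^{o(1)}(S/N+N).$$

*Proof.* **Blindness.** The logarithm in $\iota_{\mu\nu}$ is a $2\sqrt{uKN}$-Lipschitz function of $G^\circ$. By Gaussian concentration and regularity, w.o.p.
$$\pi(\xi^\mu,\xi^\nu\mid Y^\circ)\le4^{-N}e^{2d}.$$
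Hence $(Y^\circ,\xi^\nu)$ is blind to $\xi^\mu$.

W.o.p. no label occurs more than $u/\bar r^2$ times. In that case $Y$ can be generated from $Y^\circ$ and independent randomness, because a sum of Gaussian examples is a sufficient statistic. So $(Y,\xi^\nu)$ is blind to $\xi^\mu$ as well.

**Transport.** Let $\varphi(x)=\frac1{K'}\sum_\mu b(\theta^\mu\cdot x)$. Then $\int\varphi\,d\gamma=1$, and the bound on $\|\Xi\|$ gives
$$|\nabla\varphi|^2\le\lambda,\qquad\|\nabla^2\varphi\|_{\rm op}\le\lambda,\qquad\lambda=N^{-1+o(1)}.$$
The mean relative entropy of $Y$ given $V$, with respect to standard Gaussian measure, is at most $S+wa/2$. By (T), there is a function $Y'=(x_j')$ of $(Y,V)$ that is standard Gaussian given $V$, with $D_j=x_j-x_j'$ satisfying
$$\sum_j\mathbb E|D_j|^2\le2S+wa\le2(S+N^2).$$

Let $\vartheta$ consist of $\Xi$ and the labels, and let $\theta_j$ be the mean of $x_j$ given $\vartheta$. Put $c_j=\mathbb E[e^{-\varphi(x_j)}\mid\vartheta]$. Then $\prod_j\ell(\theta_j\cdot x_j')e^{-\varphi(x_j')}/c_j$ is a probability density in $Y'$. The variational bound for relative entropy and data processing give
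$$\sum_j\mathbb E\log\frac{\ell(\theta_j\cdot x_j')e^{-\varphi(x_j')}}{c_j}\le I(\vartheta;Y'\mid V)\le I(\vartheta;Y)-I(\vartheta;V).$$
We combine this with three bounds:

- $I(\vartheta;Y)\le\sum_j\mathbb E\log\ell(\theta_j\cdot x_j)$;
- $\log c_j\le-\mathbb E[\varphi(x_j)\mid\vartheta]+\lambda/2$, by Gaussian concentration;
- $\varphi(x_j')\le\varphi(x_j)-\nabla\varphi(x_j)\cdot D_j+\lambda|D_j|^2/2$.

With $R_j=\mathbb E[\theta_j-\nabla\varphi(x_j)\mid Y]$, the result is
$$I(\Xi;V)\le\sum_j\mathbb E\,R_j\cdot D_j+\frac\lambda2\Big(w+\sum_j\mathbb E|D_j|^2\Big).\tag{9}$$

**The residual.** Write $R_j=F(x_j)$. The vector field $F$ is determined by the other inputs, and $|F|\le\sqrt a+1$. Abbreviate $\ell_\mu=\ell(\theta^\mu\cdot x)$, and likewise $b_\mu$ and $b'_\mu$. Then
$$\mathbb E|R_j|^2=\mathbb E\int\Big(\frac1{K'}\sum_\mu\theta^\mu\ell_\mu-\frac1{K'^2}\sum_{\mu,\nu}\theta^\nu b'_\nu\ell_\mu\Big)\cdot F\,d\gamma.$$
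By blindness and Lemma 3, at negligible cost we may replace $\ell_\mu$ by $b'_\mu$ in the first sum, and by $b_\mu$ in the terms $\mu\ne\nu$ of the second. Bounding the diagonal terms directly,
$$\mathbb E|R_j|^2\le\mathbb E\int(1-\varphi)\nabla\varphi\cdot F\,d\gamma+\frac{\sqrt a\,\Lambda^2}{K'}\big(\mathbb E|R_j|+\mathbb E\|F\|\big)+\text{negligible}.$$
The Gaussian Poincaré inequality gives $\|1-\varphi\|^2\le\lambda$, so the integral is at most $\lambda\|F\|$.

The same replacement shows that $\mathbb E|R_j|^2=\mathbb E\int|F|^2\varphi\,d\gamma$ up to a negligible term. Since $\gamma(\varphi<1/2)\le e^{-1/(8\lambda)}$, it follows that $\mathbb E\|F\|^2\le2\mathbb E|R_j|^2$ up to a negligible term. Together these estimates yield $\mathbb E|R_j|^2\le N^{-2+o(1)}$.

As $w\le N^2$, Cauchy–Schwarz bounds the first sum in (9) by $N^{o(1)}\sqrt{S+N^2}$. This is at most $N^{o(1)}(S/N+N)$, and so is the second term. ∎

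**Proof of Theorem 2.** If $M\le N^{1-\kappa}$, then $I(\Xi;V_n)\le na/2=o(N^2)$ and Lemma 1 applies. So assume $M>N^{1-\kappa}$. Condition the prior on $\|\Xi\|\le C\sqrt N$, which changes $\mathcal E$ by $o(1)$.

Cut the stream into at most $MN^{\kappa-1+o(1)}$ windows of length at most $w$. An observer sees the state after each window and is occasionally told some archetypes. This adapts the density-restoring argument of [14]. Let $\pi$ be the observer's posterior on the $K'$ undisclosed archetypes, and define
$$\Phi=K'N\log2-H_\pi(\Xi\mid Y^\circ)+\tfrac d4(K-K').$$
Initially $\Phi\le uKN/2+1$.

Before each window we make $\pi$ regular. Suppose an event $E=\{\iota_{\mu\nu}>d\}$ has probability $\omega\ge e^{-d/4}$. Tell the observer whether $E$ holds and, if it does, disclose $\xi^\mu$ and $\xi^\nu$. Given $Y^\circ$, this message has entropy at most
$$h(\omega)-\mathbb E\big[\mathbf 1_E\log\pi(\xi^\mu,\xi^\nu\mid Y^\circ)\big]\le h(\omega)+\omega(2N\log2-d).$$
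The expected change of $\Phi$ is therefore at most $h(\omega)-\omega d/2\le0$.

Repeat this as long as possible. The procedure ends, since each step lowers $K'$ or shrinks the support. If $K'$ ever falls below $K/2$, freeze $\Phi$ and disclose everything.

Within a window, the examples of disclosed archetypes and their positions are, for the observer, independent of the remaining archetypes. We may condition on them and apply Lemma 4. The state $V$ at the end of the window thus raises $\Phi$ on average by
$$I(\Xi;V\mid Y^\circ)\le I(\Xi;V)\le N^{o(1)}(S/N+N).$$
Summing over the windows and using $M(S+N^2)\le N^{4-2\kappa}$, we find $\mathbb E\Phi\le N^{2-\kappa+o(1)}$ at the end.

The observer's final entropy is at least $KN\log2-8N\Phi/d$, including in the frozen case. The observer knows $V_n$, so
$$\sum_\mu H(\xi^\mu\mid V_n)\ge H(\Xi\mid V_n)\ge KN\log2-N^{2-3\kappa/4+o(1)}.$$
Lemma 1 completes the proof. ∎

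## Appendix D. The two optimal learners

All estimates here hold with probability $1-o(1)$. Write $\eta_j=r\xi^{\mu_j}+e_j$, with $\mu_j=0$ and $\xi^0=0$ for novel inputs. Given the archetypes and labels, the entries of the $e_j$ are independent and centred, and each lies in an interval of length $2$. Every archetype has $n_\mu=(1+o(1))M$ examples.

### D.1 Hebb's rule and dreaming

**The couplings.** Let $A$ be the $K\times N$ matrix with rows $\sum_{j:\mu_j=\mu}e_j$. Then
$$\sum_j(\eta_j\eta_j^T-I)=r^2\sum_\mu n_\mu(\xi^\mu\xi^{\mu T}-I)+r(\Xi^TA+A^T\Xi)+\sum_j(e_je_j^T-\operatorname{Cov}e_j).$$
We have $\|\Xi\|=O(\sqrt N)$ and $\|A\|=O(\sqrt{MN})$, and the last sum has norm $O(\sqrt{nN})$ [18]. Since $K\ge r^2N$,
$$\|\widehat W-W\|\le O\Big(\sqrt{K/(MNr^4)}\Big)+o(1).$$
Given $t\ge2$, this is at most $t^{-2}$ if the constant $C$ in the theorem is large.

Let $\Pi$ project onto the span of the archetypes. The nonzero eigenvalues of $W$ are bounded away from $0$ and $\infty$ [19]. The resolvent identity then gives $\|J-\Pi\|\le C_\alpha/t$.

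**Sparse vectors.** Put $c_0=1-\alpha$ and $\alpha_N=K/N$. We claim that, for $\delta$ small in terms of $\alpha$,
$$|x^T(\Pi-\alpha_NI)x|\le\frac{c_0}{16}|x|^2\quad\text{whenever }x\text{ has at most }4\delta N\text{ nonzero entries.}\tag{10}$$

Choose $t_0=t_0(\alpha)$ so that $R=(I+t_0W)^{-1}$ is within $c_0/100$ of $I-\Pi$. By symmetry, $\mathbb ER$ is a multiple of $I$. Taking traces shows that the multiple is within $c_0/50$ of $1-\alpha_N$.

Let $R_\mu$ be the same matrix without archetype $\mu$. For a unit vector $x$, the Sherman–Morrison formula gives
$$|x^T(R-R_\mu)x|\le t_0(\xi^\mu\cdot R_\mu x)^2/N.$$
Given the other archetypes, this is subexponential with scale $O(t_0/N)$. Bernstein's inequality for martingales therefore gives $|x^T(R-\mathbb ER)x|\le c_0/100$, except with probability $2e^{-c_\alpha N}$. A union bound over the supports, and over $1/4$-nets of their unit spheres, proves (10).

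**The dynamics.** Let $\sigma=\xi^\mu+v$ have $s\le2\delta N$ errors, as the cue does. The local field is
$$(1-\alpha_N)\xi^\mu+(\Pi-\alpha_NI)v+(J-\Pi)\sigma+(\alpha_NI-\operatorname{diag}J)\sigma.$$
For large $t$, (10) bounds every entry of the last term by $c_0/4$. A wrong update therefore requires an entry of size at least $c_0/4$ in the second or third term.

The second term has at most $s/2$ such entries. Otherwise, apply (10) on the union of $\lceil s/2\rceil$ of them with the support of $v$. This would give $(s/2)(c_0/4)^2\le4s(c_0/16)^2$, which is false for $s>0$. The third term has at most $16C_\alpha^2N/(c_0t)^2\le\delta N/8$ such entries, for large $t$.

So one update leaves at most $s/2+\delta N/8$ errors. From the fifth update on there are fewer than $\delta N/3$. This proves Theorem 3(i). ∎

### D.2 Storage and replay

The learner stores the stream in $nN$ bits. Off-line, it minimizes $\sum_j|\eta_j-r\hat\xi^{\hat\mu_j}|^2$ over binary vectors $\hat\xi^1,\dots,\hat\xi^K$ and labels $\hat\mu_j\in\{0,\dots,K\}$, with $\hat\xi^0=0$. It keeps only the $\hat\xi^\nu$.

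For a fixed candidate, let $\mathcal D=r^2\sum_j|\hat\xi^{\hat\mu_j}-\xi^{\mu_j}|^2$. By Hoeffding's inequality, the candidate fits at least as well as the truth with probability at most $e^{-\mathcal D/8}$. There are $2^{KN}(K+1)^n$ candidates, so the minimizer satisfies
$$\mathcal D\le8\big(KN+n\log(K+1)\big).$$
Let $d_\mu$ be the Hamming distance from $\xi^\mu$ to the nearest $\hat\xi^\nu$. Each example of $\xi^\mu$ contributes at least $r^2d_\mu$ to $\mathcal D$. By (1),
$$\frac1{KN}\sum_\mu d_\mu\le\frac{16}{Mr^2}+o(1).$$

Given a cue, the learner outputs the nearest $\hat\xi^\nu$. The cue noise is independent of the list. So, uniformly in $\nu$, the distance from the cue to $\hat\xi^\nu$ is
$$\delta N+(1-2\delta)\operatorname{dist}(\xi^\mu,\hat\xi^\nu)+o(N).$$
The output therefore has $d_\mu+o(N)$ errors. Taking $M\ge64/(\delta r^2)$ proves Theorem 3(ii). ∎
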